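\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\piOpt}{\pi^{\mathrm{opt}}}
\newcommand{\piHat}{\widehat{\pi}}
\newcommand{\Done}{\mathcal{D}^{(1)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\begin{center}
\textbf{A short proof of asymptotic normality for the value of a
prioritized treatment regime}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A treatment regime learned from a sequentially randomized trial should come
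with a statement of how well it performs. For regimes that target several
outcomes ranked by priority, Duke et al.\ (2024) base such statements on a
central limit theorem for a sample-splitting estimator of the value. That
theorem is false as printed: the contrast has the wrong length, the
covariance belongs to a different estimator, and a condition excluding ties
is missing. We give a three-step proof of the corrected theorem and show by
example that none of the corrections can be omitted. The proof treats
augmentation as one projection shared by all regimes, and it follows only
the optimal regime through the prioritization. Under the original hypotheses
alone, it also gives a normal approximation with the variance evaluated at
the fitted regime.
\end{abstract}

\section{Introduction}
Prevention programs are usually judged on several endpoints of unequal
importance. An HIV prevention program, for example, may aim first to reduce
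risky behavior, then to increase testing, and only then to build
self-efficacy. \citet{duke} define an optimal treatment regime for such
\emph{prioritized} outcomes. They estimate it from one half of a sequential
multiple assignment randomized trial \citep[SMART;][]{murphy2005} and
evaluate it on the other half. Their main result, Theorem 4.1, asserts that
the estimated value is asymptotically normal. Our purpose is to give a
short, self-contained proof of the correct form of this result.

One way to obtain such a limit is through general theory for sample
splitting \citep{vdl2015,fava}. However, that theory assumes that the fitted
rule or score converges to a fixed limit, and here this is the point at
issue. The prioritized regime maximizes a randomly chosen outcome over a
random intersection of sets of regimes. It then enters the augmented score
through the weights and through the $Q$-function at every stage.

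A second way is to standardize by the variance under the rule actually
fitted, which need not converge \citep{luedtke}; see also \citet{rinaldo} on
Berry--Esseen bounds after sample splitting. We borrow this idea, but by
itself it does not give a deterministic limiting covariance.

Our argument rests on two observations. First, the augmented score is the
image of the weighted score under a projection that does not depend on the
regime. The projection is classical \citep{robins,murphy2001}. We use it to
avoid comparing the decision rules or $Q$-functions of different regimes.
Second, the separation condition of \citet{duke} forces the optimal regime
to meet every clinical threshold. Barring ties, it eventually meets every
estimated threshold as well, and the usual argmax inequality
\citep[proof of Theorem 5.7]{vaart} applies. Thus, none of the estimated
sets of regimes has to be shown to converge. The original proof is in a
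supplement that is not part of the arXiv version and that we have not seen,
so we cannot compare the two line by line.

We do not prove the theorem verbatim, because it is false in that form.
Three changes are needed. The contrast must have length $1$ rather than
$p_y^{-1/2}$, where $p_y$ is the number of outcomes. The covariance must
match the estimator; we cover both ways of arranging this. Lastly, a
deterministic covariance calls for a condition on ties. Ours is weaker than
the margin condition that \citet{duke} list among their assumptions but omit
from their theorem.

Section \ref{sec:setup} fixes notation and Section \ref{sec:est} recalls the
estimated regime. Section \ref{sec:inf} states the results, and Section
\ref{sec:ex} shows why each correction is needed. Proofs are in the
Supplemental Materials at the end of the paper.

\section{Setup and notation}\label{sec:setup}
The framework is that of \citet{duke}. A $K$-stage SMART yields $n=2m$
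i.i.d.\ trajectories $(\bX^1,A^1,\ldots,\bX^K,A^K,\bY)$, with covariates
$\bX^k$, treatments $A^k$, and outcomes $\bY\in\mathbb{R}^{p_y}$ listed in
decreasing order of priority. The histories are $\bH^1=\bX^1$ and
$\bH^k=(\bH^{k-1},A^{k-1},\bX^k)$. A regime $\pi=(\pi^1,\ldots,\pi^K)$
assigns a feasible treatment $\pi^k(\bh^k)$ to each history, and $\Pi$ is
the set of all regimes. We write $\bh$ for a baseline history. Let
$\bV(\pi)$ be the mean outcome under $\pi$, and let $\bV(\bh,\pi)$ be that
mean given $\bH^1=\bh$, with components $V_\ell(\bh,\pi)$.

Each outcome has a dissimilarity $d_\ell$ and a threshold $\delta_\ell\ge0$.
Define the regret
\[
R_\ell(\bh,\pi)\triangleq
d_\ell\Big\{\sup_{\pi'\in\Pi}V_\ell(\bh,\pi'),\,V_\ell(\bh,\pi)\Big\},
\]
and say that $\pi$ \emph{meets threshold} $\ell$ at $\bh$ if
$R_\ell(\bh,\pi)\le\delta_\ell$. Let $j(\bh)$ be the largest $j$ for which
some regime meets the first $j$ thresholds, and let $\mathfrak{A}(\bh)$ be
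the set of regimes that do so. Put $\tau(\bh)=1$ if $j(\bh)=p_y$ and
$\tau(\bh)=j(\bh)+1$ otherwise. The optimal regime $\piOpt$ treats a patient
with baseline history $\bh$ according to a maximizer of
$V_{\tau(\bh)}(\bh,\cdot)$ over $\mathfrak{A}(\bh)$. Because $\bV(\bh,\pi)$
depends only on how $\pi$ treats such patients, $\piOpt$ itself belongs to
$\mathfrak{A}(\bh)$. As is implicit in the original formulation, maximizers
are taken to exist and all selections to be measurable.

\section{Estimation}\label{sec:est}
Let $\bQ^K_\pi(\bh^K,a^K)\triangleq\E(\bY\mid\bH^K=\bh^K,A^K=a^K)$ and,
working backward, define
\[
q^k_\pi(\bh^k)\triangleq\bQ^k_\pi\{\bh^k,\pi^k(\bh^k)\},\qquad
\bQ^{k-1}_\pi(\bH^{k-1},A^{k-1})\triangleq
\E\{q^k_\pi(\bH^k)\mid\bH^{k-1},A^{k-1}\}.
\]
Split the data into halves $\Done$ and $\mathcal{D}^{(2)}$. Let
$\widehat q^{\,k}_\pi$ be an estimator of $q^k_\pi$ computed from $\Done$,
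and denote the largest error by
\[
e_m\triangleq\max_k\,\sup_{\pi\in\Pi}\,\sup_{\bh^k}
\|\widehat q^{\,k}_\pi(\bh^k)-q^k_\pi(\bh^k)\|.
\]
Substituting $\widehat\bV(\bh,\pi)\triangleq\widehat q^{\,1}_\pi(\bh)$ for
$\bV(\bh,\pi)$ in Section \ref{sec:setup} gives $\widehat R_\ell$,
$\widehat j$, $\widehat{\mathfrak{A}}$, and $\widehat\tau$. Let $\piHat_\bh$
maximize $\widehat V_{\widehat\tau(\bh)}(\bh,\cdot)$ over
$\widehat{\mathfrak{A}}(\bh)$. The estimated regime $\piHat$ follows
$\piHat_\bh$ when $\bH^1=\bh$, so that
$\bV(\bh,\piHat)=\bV(\bh,\piHat_\bh)$.

\section{Inference for the value of the estimated regime}\label{sec:inf}
Define the weights $W^0_\pi\triangleq1$ and
$W^k_\pi\triangleq\prod_{i=1}^k1_{A^i=\pi^i(\bH^i)}/P(A^i\mid\bH^i)$, and the
weighted and augmented scores
\[
f_\pi\triangleq W^K_\pi\bY,\qquad
g_\pi\triangleq f_\pi+\sum_{k=1}^K(W^{k-1}_\pi-W^k_\pi)\,q^k_\pi(\bH^k).
\]
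Denote their covariance matrices by $\Sigma(\pi)$ and $\Gamma(\pi)$, and
write $\Sigma=\Sigma(\piOpt)$ and $\Gamma=\Gamma(\piOpt)$. Let $\widehat g$
be $g_{\piHat}$ with $\widehat q^{\,k}_{\piHat}$ in place of $q^k_{\piHat}$.
The inverse probability weighted estimator (IPWE) is the average of
$f_{\piHat}$ over $\mathcal{D}^{(2)}$, and the augmented estimator (AIPWE)
is the average of $\widehat g$. With $\widehat\bV_m$ denoting either one, put
\[
\bZ_m\triangleq\sqrt m\,\{\widehat\bV_m-\bV(\piHat)\}.
\]
The assumptions below are those of \citet{duke}, under their labels.
\begin{itemize}
\item[(A0)] \emph{Causal assumptions.} The trial satisfies consistency,
sequential ignorability, and positivity, so that $\bV(\bh,\pi)=q^1_\pi(\bh)$.
We take positivity in its usual form for a SMART: each feasible treatment
has known assignment probability at least $\rho>0$.
\item[(A1)] \emph{H\"older metrics.} Each $d_\ell$ is a metric with
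$d_\ell(x,y)\le C_\ell|x-y|^{\varsigma_\ell}$ for some
$C_\ell,\varsigma_\ell>0$. (The original also asks for convergence of
$\widehat\bV(\bh,\cdot)$, which (A2) implies.)
\item[(A2)] \emph{Consistency and separation.} We have $e_m\to_p0$. Moreover,
let
\[
\mathfrak{d}(\pi,\pi';\bh)\triangleq\E(\|f_\pi-f_{\pi'}\|^2\mid\bH^1=\bh).
\]
For each $\bh$ and $\varepsilon>0$ there is $\mathfrak{b}>0$ such that, for
all $\pi\in\Pi$,
\begin{equation}\label{sep}
\mathfrak{d}(\pi,\piOpt;\bh)>\varepsilon\quad\Longrightarrow\quad
V_{\tau(\bh)}(\bh,\pi)\le V_{\tau(\bh)}(\bh,\piOpt)-\mathfrak{b}.
\end{equation}
\item[(A3)] \emph{Nondegeneracy.} The matrix $\Sigma$ is positive definite.
\item[(A4)] \emph{Bounded outcomes.} There is a constant $M$ with
$\|\bY\|\le M$.
\item[(A5)] \emph{Margin.} For each $\ell$,
$\sup_{\pi\in\Pi}P\{|R_\ell(\bH^1,\pi)-\delta_\ell|\le\eta\}\to0$ as
$\eta\to0$.
\end{itemize}
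Our theorem uses only the following consequence of (A5), which concerns a
single regime.
\begin{itemize}
\item[(A5$'$)] \emph{No ties.} For each $\ell$,
$P\{R_\ell(\bH^1,\piOpt)=\delta_\ell\}=0$.
\end{itemize}

Let $\Phi$ be the standard normal distribution function. The original
theorem claims that
\begin{equation}\label{claim}
\sup_{t\in\mathbb{R}}\big|P(\bc^\T\Sigma^{-1/2}\bZ_m\le t\mid\Done)-\Phi(t)\big|
\to_p0
\end{equation}
under (A0)--(A4), for the AIPWE and $\|\bc\|=p_y^{-1/2}$. We have made the
conditioning on $\Done$ explicit. The unconditional version follows from the
conditional one by taking expectations. The correct statement is as follows.

\begin{thm}\label{main}
Assume (A0)--(A4) and fix $\bu\in\mathbb{R}^{p_y}$. Let
$\sigma^2(\pi)=\bu^\T\Sigma(\pi)\bu$ for the IPWE and
$\sigma^2(\pi)=\bu^\T\Gamma(\pi)\bu$ for the AIPWE, and define
\[
\Delta_m(\pi)\triangleq\sup_{t\in\mathbb{R}}
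\big|P\{\bu^\T\bZ_m\le t\,\sigma(\pi)\mid\Done\}-\Phi(t)\big|.
\]
\begin{itemize}
\item[(i)] For every $\kappa>0$,
$\Delta_m(\piHat)\,1_{\sigma(\piHat)\ge\kappa}\to_p0$.
\item[(ii)] Under (A5$\,'$), $\sigma(\piHat)\to_p\sigma(\piOpt)$, and if this
limit is positive then $\Delta_m(\piOpt)\to_p0$.
\end{itemize}
In particular, under (A5$\,'$) and for every unit vector $\bc$,
\eqref{claim} holds for the IPWE. It holds for the AIPWE with $\Gamma$ in
place of $\Sigma$ whenever $\Gamma$ is nonsingular.
\end{thm}

The proof also shows that $\Sigma-\Gamma$ is positive semidefinite. Taking
$\bu=\Sigma^{-1/2}\bc$, we see that under (A5$'$) the statistic in the
original theorem has a normal limit with variance
\begin{equation}\label{truevar}
\bc^\T\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\bc\le\|\bc\|^2 .
\end{equation}
Thus, standardizing the AIPWE by $\Sigma$ is conservative, and the
confidence region proposed by \citet{duke} keeps its coverage.

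\begin{cor}\label{cover}
Assume (A0)--(A4) and (A5$\,'$), and let $\widehat\Sigma_m$ be the empirical
covariance of $f_{\piHat}$ on $\mathcal{D}^{(2)}$. Then
$\widehat\Sigma_m\to_p\Sigma$ and, for either estimator and any
$\alpha\in(0,1)$,
\[
\liminf_{m\to\infty}
P\big(\bZ_m^\T\widehat\Sigma_m^{-1}\bZ_m\le\chi^2_{p_y,1-\alpha}\big)
\ge1-\alpha .
\]
\end{cor}

Requiring \eqref{sep} over all of $\Pi$ turns out to exclude patients for
whom some threshold must be given up. The next result, which is not needed
for the theorem, shows that the argument covers such patients if (A5) is
used in full.

\begin{lem}\label{weak}
Theorem \ref{main} and Corollary \ref{cover} remain true if \eqref{sep} is
required only for $\pi\in\mathfrak{A}(\bh)$ and (A5$\,'$) is replaced by (A5).
\end{lem}

\section{Counterexamples}\label{sec:ex}
Consider one stage, no covariates, and $P(A=1)=P(A=-1)=1/2$. Let
$\epsilon$ be uniform on $[-\sqrt3,\sqrt3]^2$ and independent of $A$, and set
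\[
\bY=(1,0)^\T+\epsilon\ \mbox{ if }A=1,\qquad
\bY=(0,1)^\T+2\epsilon\ \mbox{ if }A=-1 .
\]
Take $d_\ell(x,y)=|x-y|$, $\delta_1=2$, and $\delta_2\in\{1,2\}$, and estimate
the $Q$-function by the arm means. The two regimes, $1$ and $-1$, have regret
vectors $(0,1)$ and $(1,0)$. Both meet both thresholds, so $\tau=1$ and
$\piOpt=1$, and \eqref{sep} holds with $\mathfrak{b}=1$. Direct calculation
gives
\[
\Sigma(1)=\mathrm{diag}(3,2),\quad\Gamma(1)=2I_2,\quad
\Sigma(-1)=\mathrm{diag}(8,9),\quad\Gamma(-1)=8I_2 .
\]
Hence (A0)--(A4) hold in both of the following settings.

\begin{itemize}
\item[(S1)] Let $\delta_2=2$, so that (A5) also holds. By \eqref{truevar},
the original statistic with $\bc=(2^{-1/2},0)^\T$ has limiting variance
$1/3$. Correcting only the length of $\bc$ gives $2/3$, and correcting only
the covariance gives $1/2$. Both corrections are therefore needed.
\item[(S2)] Let $\delta_2=1$, so that (A5$'$) fails. Outside an event of
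vanishing probability, $\piHat=-1$ exactly when the mean of $Y_2$ in arm $-1$
exceeds that in arm $1$ by more than $1$. This has probability tending to
$1/2$. By Theorem \ref{main}(i), the first coordinate of $\bZ_m$ for the AIPWE
converges to an equal mixture of $N(0,2)$ and $N(0,8)$. For the IPWE, the
mixture is of $N(0,3)$ and $N(0,8)$. Neither is normal, so no fixed positive
definite matrix in place of $\Sigma$ makes \eqref{claim} true for all unit
$\bc$ under (A0)--(A4) alone.
\end{itemize}

\section{Discussion}
After sample splitting, asymptotic normality of the estimated value comes
down to the convergence of one standard deviation. A projection bounds the
change in that standard deviation by the discrepancy $\mathfrak{d}$, and one
comparison between the fitted and optimal regimes sends $\mathfrak{d}$ to
zero. No rate of convergence or complexity bound is used. Part (i) of the
theorem does not depend on how the regime was selected, which suggests
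standardizing by the variance under the fitted regime when ties are a
concern. We have not considered inference for the composite outcome weights
that \citet{duke} also study.

\section*{Supplemental Materials}
Put $w=\rho^{-K}$, so that $0\le W^k_\pi\le w$. We write $Pf$ for the mean of
$f$ over a new trajectory, with $\Done$ held fixed. The only limit theorem
used for Theorem \ref{main} is the Berry--Esseen inequality
\citep[Section XVI.5, Theorem 1]{feller}: if $U_1,\ldots,U_m$ are i.i.d.\ with
mean zero and variance $s^2>0$, then
\begin{equation}\label{BE}
\sup_t\Big|P\Big(\sum_{i=1}^mU_i\le ts\sqrt m\Big)-\Phi(t)\Big|
\le\frac{3\,\E|U_1|^3}{s^3\sqrt m}.
\end{equation}

\subsection*{Proof of Theorem \ref{main}}
\emph{Step 1: augmentation is a projection.} For every $\pi$ and $k$,
\begin{equation}\label{cond}
\E(f_\pi\mid\bH^k,A^k)=W^k_\pi\,q^k_\pi(\bH^k),\qquad
\E(f_\pi\mid\bH^k)=W^{k-1}_\pi\,q^k_\pi(\bH^k).
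\end{equation}
This follows by backward induction. The weight $W^k_\pi$ is a function of
$(\bH^k,A^k)$ that vanishes unless $A^k=\pi^k(\bH^k)$. Thus, the first identity
follows from the definition of $\bQ^k_\pi$ and, if $k<K$, the second identity
at stage $k+1$. The second follows from the first because
$\E(W^k_\pi\mid\bH^k)=W^{k-1}_\pi$.

By \eqref{cond}, $\E(f_\pi\mid\bH^1)=\bV(\bH^1,\pi)$ and $g_\pi=Lf_\pi$, where
\[
Lf\triangleq f-\sum_{k=1}^K\{\E(f\mid\bH^k,A^k)-\E(f\mid\bH^k)\}.
\]
The map $L$ is linear, preserves means, and does not depend on $\pi$.
Revealing $\bX^1,A^1,\ldots,\bX^K,A^K,\bY$ in turn expresses $f-Pf$ as a sum
of orthogonal martingale increments, and $L$ deletes the increments at which
a treatment is revealed. Hence $L$ cannot increase a variance. It follows
that $\Sigma-\Gamma$ is positive semidefinite. Since standard deviation is a
seminorm, it also follows that, for either estimator,
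\begin{equation}\label{lip}
|\sigma(\piHat)-\sigma(\piOpt)|^2
\le P\{\bu^\T(f_{\piHat}-f_{\piOpt})\}^2
\le\|\bu\|^2\,P\,\mathfrak{d}(\piHat,\piOpt;\bH^1).
\end{equation}

\medskip\noindent
\emph{Step 2: under (A5$\,'$), the right side of \eqref{lip} vanishes.} The
triangle inequality and (A1) give, for all $\ell$, $\bh$, and $\pi$,
\begin{equation}\label{reg}
|\widehat R_\ell(\bh,\pi)-R_\ell(\bh,\pi)|\le
r_m\triangleq2\max_i C_i\,e_m^{\varsigma_i}\to_p0 .
\end{equation}
Fix $\bh$ at which no regret of $\piOpt$ equals its threshold; almost every
$\bh$ qualifies. The regime $\piOpt$ maximizes $V_{\tau(\bh)}(\bh,\cdot)$ over
all of $\Pi$. Indeed, a regime with $\mathfrak{d}(\pi,\piOpt;\bh)>0$ has a
smaller value by \eqref{sep}, and one with $\mathfrak{d}(\pi,\piOpt;\bh)=0$
has the same value by \eqref{cond}. Thus, $\piOpt$ meets threshold $\tau(\bh)$
as well as the first $j(\bh)$ thresholds. By maximality of $j(\bh)$, we cannot
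have $\tau(\bh)=j(\bh)+1$. Hence $j(\bh)=p_y$, $\tau(\bh)=1$, and
$R_\ell(\bh,\piOpt)<\delta_\ell$ for all $\ell$.

By \eqref{reg}, with probability tending to one $\piOpt$ meets every estimated
threshold at $\bh$. On that event $\widehat\tau(\bh)=1$ and
$\piOpt\in\widehat{\mathfrak{A}}(\bh)$, so
\begin{equation}\label{argmax}
V_1(\bh,\piHat)\ge\widehat V_1(\bh,\piHat_\bh)-e_m
\ge\widehat V_1(\bh,\piOpt)-e_m\ge V_1(\bh,\piOpt)-2e_m .
\end{equation}
Now \eqref{sep} gives $\mathfrak{d}(\piHat,\piOpt;\bh)\to_p0$. Because
$\mathfrak{d}\le(Mw)^2$, Fubini's theorem and bounded convergence yield
$\E\{P\,\mathfrak{d}(\piHat,\piOpt;\bH^1)\}\to0$. By \eqref{lip},
$\sigma(\piHat)\to_p\sigma(\piOpt)$.

\medskip\noindent
\emph{Step 3: the normal approximation.} Condition on $\Done$ and suppose
that $e_m\le1$, as holds with probability tending to one. The difference
\[
\widehat g-g_{\piHat}=\sum_{k=1}^K(W^{k-1}_{\piHat}-W^k_{\piHat})
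(\widehat q^{\,k}_{\piHat}-q^k_{\piHat})(\bH^k)
\]
has norm at most $Kwe_m$, and its $k$th term has mean zero given $\bH^k$.
Thus $P\widehat g=Pg_{\piHat}=Pf_{\piHat}=\bV(\piHat)$. For either estimator,
therefore, $\bu^\T\bZ_m=m^{-1/2}\sum_{i=1}^mU_i$, where the $U_i$ are i.i.d.,
centered, and bounded by $B=2\|\bu\|(K+1)w(M+1)$. Their standard deviation
$s_m$ satisfies
\begin{equation}\label{sd}
|s_m-\sigma(\piHat)|\le\|\bu\|Kwe_m\to_p0 .
\end{equation}
We have $\E|U_1|^3\le Bs_m^2$, and $|\Phi(at)-\Phi(t)|\le|\log a|$ for $a>0$
because $|x\Phi'(x)|\le1$. So, whenever $s_m$ and $\sigma(\pi)$ are positive,
\eqref{BE} gives
\[
\Delta_m(\pi)\le\frac{3B}{s_m\sqrt m}+\Big|\log\frac{\sigma(\pi)}{s_m}\Big| .
\]
Taking $\pi=\piHat$ and using \eqref{sd} proves (i). Taking $\pi=\piOpt$ and
using \eqref{sd} with Step 2 proves (ii). The final assertions are the cases
$\bu=\Sigma^{-1/2}\bc$ and $\bu=\Gamma^{-1/2}\bc$, in which
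$\sigma(\piOpt)=1$. \qed

\subsection*{Proof of Corollary \ref{cover}}
Since $\|f_{\piHat}\|\le Mw$, Chebyshev's inequality given $\Done$ shows that
$\widehat\Sigma_m-\Sigma(\piHat)\to_p0$. Theorem \ref{main}(ii) and
polarization give $\Sigma(\piHat)\to_p\Sigma$.

Let $\Omega=\Sigma$ for the IPWE and $\Omega=\Gamma$ for the AIPWE. If
$\bu^\T\Omega\bu>0$, then $\bu^\T\bZ_m$ converges in law to
$N(0,\bu^\T\Omega\bu)$ by the theorem. Otherwise $s_m\to_p0$, and Chebyshev's
inequality gives $\bu^\T\bZ_m\to_p0$. By the Cram\'er--Wold device and
Slutsky's lemma, $\bZ_m^\T\widehat\Sigma_m^{-1}\bZ_m$ converges in law to
$\sum_{\ell=1}^{p_y}\lambda_\ell G_\ell^2$. Here the $G_\ell$ are independent
standard normals and the $\lambda_\ell$ are the eigenvalues of
$\Sigma^{-1/2}\Omega\Sigma^{-1/2}$, which lie in $[0,1]$ by Step 1. The limit
is therefore at most $\sum_\ell G_\ell^2$, and the portmanteau theorem applied
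to $(-\infty,\chi^2_{p_y,1-\alpha})$ completes the proof. \qed

\subsection*{Proof of Lemma \ref{weak}}
Only Step 2 changes. Let $\mathcal{N}_m$ be the set of $\bh$ at which some true
regret of $\piHat$ or of $\piOpt$ is within $r_m$ of its threshold. Given
$\Done$, both regimes are fixed members of $\Pi$, so (A5) gives
$P(\bH^1\in\mathcal{N}_m\mid\Done)\to_p0$.

Let $\bh\notin\mathcal{N}_m$. By \eqref{reg}, each of $\piHat_\bh$ and $\piOpt$
meets the same thresholds under the true regrets as under the estimated ones.
The former shows that $j(\bh)\ge\widehat j(\bh)$, and the latter that
$\widehat j(\bh)\ge j(\bh)$. Hence $\widehat\tau(\bh)=\tau(\bh)$, both regimes
lie in $\mathfrak{A}(\bh)\cap\widehat{\mathfrak{A}}(\bh)$, and
$\piHat\in\mathfrak{A}(\bh)$. Thus \eqref{argmax} holds with outcome
$\tau(\bh)$ in place of outcome $1$. The restricted form of \eqref{sep} now
gives $\mathfrak{d}(\piHat,\piOpt;\bh)1_{\bh\notin\mathcal{N}_m}\to_p0$ for
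each $\bh$. Integrating as before, and bounding $\mathfrak{d}$ by $(Mw)^2$ on
$\mathcal{N}_m$, we obtain $\E\{P\,\mathfrak{d}(\piHat,\piOpt;\bH^1)\}\to0$.
\qed

\end{document}
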